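# A Two-Line Proof That Pairwise Supervision Elicits a Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise supervision records only whether two patterns share a class. The main theorem of Bao, Shimada, Xu, Sato, and Sugiyama (2022) gives an exact formula for the error of a binary classifier, up to label permutation, in terms of its error on such pairs. The known proof splits an error event into cases, solves a quadratic equation, and matches its roots. We show that none of these steps is needed: one error is determined by the absolute value of the correlation between classifier and label, and the other by its square. The same correlation proves their class assignment theorem in one line. It also yields a finite-sample bound with no square-root loss whenever the classes are unbalanced.

## 1 Introduction

In similarity learning, a learner sees pairs of patterns marked as similar or dissimilar, and no class labels. A basic question is how much of the underlying classification problem survives in these data. Bao et al. (2022) answered it for two classes and the product model $h(x)h(x')$. Their Theorem 1, which they identify as their main result, says that the pairwise error of $h$ determines its classification error up to an exchange of the two labels.

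This paper asks for the most direct explanation of that fact. We work with the correlation $c=\mathbb E[Yh(X)]$ instead of an error probability. *Forgetting the names of the classes replaces $c$ by $|c|$, and passing to independent pairs replaces $c$ by $c^2$.* The theorem is then the identity $|c|=\sqrt{c^2}$.

We prove the main theorem in this way, at full strength and without auxiliary lemmas (Section 3.1). We do the same for the theorem that chooses between $h$ and $-h$ (Section 3.2), and compare both proofs with the existing ones (Section 3.3). As a by-product, we obtain a short excess risk analysis (Section 4).

**Remark 1 (Scope).** Theorems 1 and 2 below are exactly Theorems 1 and 2 of Bao et al. (2022), and their proofs use nothing from Section 4. Theorem 3 is a variant of their Theorem 3 with a different benchmark for the approximation error. The two benchmarks coincide for the hinge and squared losses. For general calibrated losses, some change is unavoidable (Appendix B).

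**Related work.** Three lines of work are relevant.

*(A) Classification from pairs.* Zhang and Yan (2007) estimated a linear decision boundary consistently, up to sign, from pairwise constraints. Shimada et al. (2021) expressed the classification risk through similar and dissimilar pairs. The closest work is Bao et al. (2022), whose proof of Theorem 1 is the only earlier one we know. Waida and Kanamori (2025) discuss that result and study multiple smooth boundaries under a different model of pairs.

*(B) Products of independent signs.* The device we use is classical. That biases of independent bits multiply under exclusive-or is known as the piling-up lemma (Matsui, 1994). It is also the usual motivation for XOR lemmas; see, for example, Viola (2026). Its finite-sample form, $\langle hh^\top,yy^\top\rangle=\langle h,y\rangle^2$, is familiar from kernel-target alignment (Cristianini et al., 2002). Our contribution is its use in the present problem.

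*(C) Surrogate losses.* Our passage from a surrogate loss to the pairwise error is the Jensen argument of Bartlett et al. (2006), applied to pairs. The issue in Appendix B is a failure of minimizability in the sense of Steinwart (2007).

## 2 Problem setup

Let $(X,Y)$ be a random element of $\mathcal X\times\{\pm1\}$, and let $(X',Y')$ be an independent copy. Write $\pi_+=\Pr(Y=+1)$ and $\mu=\mathbb E[Y]=2\pi_+-1$. All functions are measurable, and $\operatorname{sign}(0)=-1$.

**Binary classification.** A classifier $h:\mathcal X\to\{\pm1\}$ has *pointwise error* and *clustering error*
$$
R_{\rm point}(h)=\Pr(h(X)\ne Y),\qquad
R_{\rm clus}(h)=\min\{R_{\rm point}(h),R_{\rm point}(-h)\}.
$$
Its *correlation* is $c(h)=\mathbb E[Yh(X)]$.

**Similarity learning.** The learner observes $(X,X',T)$, where $T=YY'$. Bao et al. (2022) specify $T$ through the conditional law of $YY'$ given $(X,X')$, which defines the same distribution. The *pairwise error* is
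$$
R_{\rm pair}(h)=\Pr\big(h(X)h(X')\ne T\big).
$$

## 3 Recovering a binary classifier from its correlation

This section states the two structural results. Their proofs are in Appendix A.

### 3.1 Connection between the pairwise and clustering errors

**Theorem 1** (Bao et al., 2022). *Every classifier $h$ satisfies $0\le R_{\rm pair}(h)\le\frac12$ and*
$$
R_{\rm clus}(h)=\frac12-\frac{\sqrt{1-2R_{\rm pair}(h)}}{2}.
$$

The proof consists of two evaluations, each one line long:
$$
1-2R_{\rm clus}(h)=|c(h)|,\qquad 1-2R_{\rm pair}(h)=c(h)^2. \tag{1}
$$
In particular, the two errors rank all classifiers in the same order.

### 3.2 Determination of the sign

The pairwise error loses only the sign of $c(h)$. To recover it, we correlate $T$ with one prediction instead of two.

**Theorem 2** (Bao et al., 2022). *Suppose that $\pi_+\ne\frac12$, and let*
$$
Q(h)=\tfrac12\big[\Pr(h(X)\ne T)+\Pr(h(X')\ne T)\big].
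$$
*Then $s^*=\operatorname{sign}(2\pi_+-1)\cdot\operatorname{sign}(1-2Q(h))$ minimizes $R_{\rm point}(sh)$ over $s\in\{\pm1\}$.*

### 3.3 Benefits over the existing proofs

The original proof of Theorem 1 is already elementary. It divides the pairwise error event according to which prediction is wrong, and factors both pieces to get $R_{\rm pair}=2R_{\rm point}(1-R_{\rm point})$. It then solves for $R_{\rm point}(h)$ with an undetermined sign, identifies the other root with $R_{\rm point}(-h)$, and takes the smaller root.

That quadratic relation is algebraically equivalent to (1), and both proofs rest on independence. The saving is that (1) can be read off the definitions and is already in solved form.

| | Bao et al. (2022) | This paper |
|---|---|---|
| Theorem 1: pairwise error | Two events, each factored | One expectation, factored once |
| Theorem 1: inversion | Solve a quadratic and match its roots to $\pm h$ | $\sqrt{c^2}=\lvert c\rvert$ |
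| Theorem 2 | Import the risk representation of Shimada et al. (2021), apply it to $\pm h$, and subtract | One expectation, with no imported result |

## 4 Excess risk and sample complexity analysis

Let ${\rm Er}_{\rm point}$, ${\rm Er}_{\rm clus}$, and ${\rm Er}_{\rm pair}$ denote each error minus its infimum over all classifiers. Put $g(x)=\mathbb E[Y\mid X=x]$. Since $c(h)=\mathbb E[g(X)h(X)]$, both $c(h)$ and $|c(h)|$ have maximum
$$
c^*=\mathbb E|g(X)|\ \ge\ |\mu|.
$$

**Lemma 1.** *For every classifier $h$,*
$$
{\rm Er}_{\rm pair}(h)=\big(c^*+|c(h)|\big)\,{\rm Er}_{\rm clus}(h)
\ \ge\ \max\big\{2\,{\rm Er}_{\rm clus}(h)^2,\ c^*\,{\rm Er}_{\rm clus}(h)\big\}.
$$

Next, fix a loss $\ell:\mathbb R\times\{\pm1\}\to[0,\infty)$. For $f:\mathcal X\to\mathbb R$ and $u\in[-1,1]$, define
$$
R^\ell_{\rm pair}(f)=\mathbb E\,\ell\big(f(X)f(X'),T\big),
$$
$$
S(z,u)=\tfrac{1+u}2\,\ell(z,+1)+\tfrac{1-u}2\,\ell(z,-1),\qquad H(u)=\inf_zS(z,u).
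$$
With $U=\mathbb E[T\mid X,X']=g(X)g(X')$, our benchmark is the Bayes surrogate risk on pairs, $\underline R^\ell=\mathbb E\,H(U)$.

Call a convex function $\psi:[0,1]\to[0,\infty)$ *admissible* if $\psi(0)=0$ and
$$
\psi(|u|)\le S(z,u)-H(u)\quad\text{whenever } zu\le0. \tag{2}
$$
For a margin loss $\ell(z,t)=\phi(zt)$, the $\psi$-transform of Bartlett et al. (2006) is admissible by construction. It is positive on $(0,1]$ exactly when $\phi$ is classification-calibrated. We write $\psi^{-1}(v)=\sup\{u\in[0,1]:\psi(u)\le v\}$.

**Lemma 2.** *If $\psi$ is admissible, then every $f$ satisfies*
$$
\psi\big({\rm Er}_{\rm pair}(\operatorname{sign}\circ f)\big)\le R^\ell_{\rm pair}(f)-\underline R^\ell .
$$

Now consider the two-step learner of Bao et al. (2022). It uses two independent samples, consisting of $m_1$ and $m_2$ i.i.d. copies of $(X,X',T)$.

1. On the first sample, choose $\hat f$ minimizing the empirical version of $R^\ell_{\rm pair}$ over a class $\mathcal F$. Put $\hat h=\operatorname{sign}\circ\hat f$.
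2. On the second, compute the empirical version $\hat Q$ of $Q$. Put $\hat s=\operatorname{sign}(\mu)\operatorname{sign}(1-2\hat Q(\hat h))$ and output $\hat s\hat h$.

Let $f^*$ minimize $R^\ell_{\rm pair}$ over $\mathcal F$. With independent uniform signs $\sigma_i$, let
$$
\mathfrak R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(X_i)f(X_i').
$$
As usual, minimizers and suprema are assumed measurable.

**Theorem 3.** *Suppose that $\pi_+\ne\frac12$, that $\psi$ is admissible, and that $\|f\|_\infty\le C_b$ for all $f\in\mathcal F$. Suppose that on $[-C_b^2,C_b^2]$ the functions $\ell(\cdot,\pm1)$ are $\rho$-Lipschitz and at most $C_\ell$. For $\gamma\in(0,1)$, define*
$$
\varepsilon(\gamma)=\psi^{-1}\!\left(R^\ell_{\rm pair}(f^*)-\underline R^\ell+2\rho\,\mathfrak R_{m_1}(\mathcal F)+\sqrt{\frac{2C_\ell^2\log(2/\gamma)}{m_1}}\right),
$$
$$
B(\gamma)=\min\left\{\sqrt{\frac{\varepsilon(\gamma)}2},\ \frac{\varepsilon(\gamma)}{c^*}\right\},
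$$
*and let $r=\exp(-m_2\mu^2c(\hat h)^2/2)$. For each $\delta\in(0,1)$, the following holds with probability at least $1-\delta$: if $r<\delta$, then*
$$
{\rm Er}_{\rm point}(\hat s\hat h)\le B(\delta-r).
$$

The condition $r<\delta$ is placed inside the probability because $r$ depends on the first sample.

**Discussion.** The first term in $B$ corresponds to the bound of Bao et al. (2022). The second comes from the factorization in Lemma 1. Take the hinge loss, for which $\psi(u)=u$, and assume zero approximation error and $\mathfrak R_m(\mathcal F)=O(m^{-1/2})$. The first term is then $O(m_1^{-1/4})$, while the second is $O(m_1^{-1/2}/c^*)$. Since $c^*\ge|2\pi_+-1|>0$, the faster rate holds for every fixed distribution covered by the theorem.

## 5 Conclusion

The clustering error, the pairwise error, and the class assignment statistic are affine functions of $|c|$, $c^2$, and $\mu c$, respectively. This proves both structural theorems of Bao et al. (2022) directly, and it reduces the comparison of excess risks to a difference of squares. The argument relies on binary labels and on independence within each pair.

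## A Proofs of Theorems and Lemmas

### A.1 Proof of Theorem 1

Random signs $A,B$ satisfy $1-2\Pr(A\ne B)=\mathbb E[AB]$. Hence, with $c=\mathbb E[Yh(X)]$,
$$
\begin{aligned}
1-2R_{\rm clus}(h)&=\max\{c,-c\}=|c|,\\
1-2R_{\rm pair}(h)&=\mathbb E\big[Yh(X)\cdot Y'h(X')\big]=c^2,
\end{aligned}
$$
where the last equality holds because the two factors are i.i.d. The formula is $|c|=\sqrt{c^2}$, and the range of $R_{\rm pair}(h)$ is $0\le c^2\le1$. ∎

### A.2 Proof of Theorem 2

By symmetry and independence,
$$
1-2Q(h)=\mathbb E\big[Yh(X)\cdot Y'\big]=\mu\,c(h). \tag{3}
$$
As $\mu\neq0$, this gives $s^*c(h)=|c(h)|$. So $s^*$ minimizes $R_{\rm point}(sh)=\frac12(1-s\,c(h))$. ∎

### A.3 Proof of Lemma 1

By (1),
$$
{\rm Er}_{\rm clus}(h)=\tfrac12\big(c^*-|c(h)|\big),\qquad
{\rm Er}_{\rm pair}(h)=\tfrac12\big((c^*)^2-c(h)^2\big). \tag{4}
$$
Factoring the difference of squares gives the equality. The factor $c^*+|c(h)|$ is at least $c^*$, and $c^*\ge2\,{\rm Er}_{\rm clus}(h)$. ∎

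### A.4 Proof of Lemma 2

Put $h=\operatorname{sign}\circ f$, $Z=f(X)f(X')$, and $D=\frac12\big(|U|-Uh(X)h(X')\big)$. By independence and (4), $\mathbb E D={\rm Er}_{\rm pair}(h)$.

If $D\neq0$, then $D=|U|$ and $Uh(X)h(X')<0$. Since $Z=|Z|\,h(X)h(X')$, it follows that $ZU\le0$, and (2) gives $\psi(D)\le S(Z,U)-H(U)$. This inequality also holds when $D=0$. By Jensen's inequality,
$$
\psi(\mathbb ED)\le\mathbb E\,\psi(D)\le\mathbb E\big[S(Z,U)-H(U)\big]=R^\ell_{\rm pair}(f)-\underline R^\ell. \qquad ∎
$$

### A.5 Proof of Theorem 3

We use two standard results.

* **Hoeffding's inequality** (Hoeffding, 1963). An average of $m$ independent variables, each lying in an interval of length $L$, exceeds its mean by at least $t>0$ with probability at most $e^{-2mt^2/L^2}$. The same holds for the lower tail.
* **The Rademacher bound with contraction** (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). Consider a $\rho$-Lipschitz loss with values in $[0,C]$, an i.i.d. sample of size $m$, and a class of predictors with Rademacher complexity $\mathfrak R_m$. With probability at least $1-\beta$, the risk of every predictor exceeds its empirical risk by at most $2\rho\mathfrak R_m+C\sqrt{\log(1/\beta)/(2m)}$.

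Write $\xi={\rm Er}_{\rm clus}(\hat h)\in[0,c^*/2]$.

*Step 1.* Apply the Rademacher bound to the predictors $f(x)f(x')$, and Hoeffding's inequality to the empirical risk of $f^*$, each with failure probability $\gamma/2$. The empirical risk of $\hat f$ is at most that of $f^*$. So, with probability at least $1-\gamma$,
$$
R^\ell_{\rm pair}(\hat f)\le R^\ell_{\rm pair}(f^*)+2\rho\,\mathfrak R_{m_1}(\mathcal F)+2C_\ell\sqrt{\frac{\log(2/\gamma)}{2m_1}}.
$$
On this event Lemma 2 gives ${\rm Er}_{\rm pair}(\hat h)\le\varepsilon(\gamma)$. By Lemma 1,
$$
\Pr\big(\xi>B(\gamma)\big)\le\gamma. \tag{5}
$$

*Step 2.* Let $W=\{\hat s\,c(\hat h)<0\}$. Outside $W$ we have ${\rm Er}_{\rm point}(\hat s\hat h)=\xi$. Given the first sample, $1-2\hat Q(\hat h)$ is an average of $m_2$ independent variables in $[-1,1]$, with mean $\mu c(\hat h)$ by (3). On $W$ this mean is nonzero, and the average is zero or has the opposite sign. Hoeffding's inequality and (4) give
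$$
\Pr(W\mid\text{first sample})\le r=q(\xi),\qquad
q(t):=\exp\!\big(-m_2\mu^2(c^*-2t)^2/2\big). \tag{6}
$$
The function $q$ is nondecreasing on $[0,c^*/2]$.

*Combining the steps.* Define the deterministic set
$$
I=\{t\in[0,c^*/2]:\ q(t)<\delta\ \text{ and }\ t>B(\delta-q(t))\}.
$$
The conclusion can fail only on $\{\xi\in I\}\cup(W\cap\{r<\delta\})$. If $I$ is empty, (6) bounds the probability of this event by $\delta$. Otherwise, for each $t\in I$, (5) and (6) give
$$
\Pr(\{\xi\ge t\}\cup W)=\Pr(\xi\ge t)+\Pr(W,\ \xi<t)\le(\delta-q(t))+q(t)=\delta .
$$
These events increase as $t$ decreases. By continuity from below, their union over $t\in I$ has probability at most $\delta$. That union contains the failure event. ∎

## B Discussion on the Surrogate Benchmark

Apart from the sharper bound, Theorem 3 differs from Theorem 3 of Bao et al. (2022) in two definitions.

First, they set $C_\ell=\max_t\ell(C_b^2,t)$. This is a valid choice of our $C_\ell$ for every convex or monotone margin loss.

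Second, they measure the approximation error from $\inf_fR^\ell_{\rm pair}(f)$, the infimum over all measurable $f:\mathcal X\to\mathbb R$. This equals $\underline R^\ell$ for the hinge loss (take $f=\operatorname{sign}\circ g$) and for the squared loss (take $f=g$). In general it can be larger, because the best score on pairs need not be a product. The following example shows that their Lemma 1 and Theorem 3 can then fail.

Let $X\in\{\pm1\}$, with $\Pr(X=1)=\frac23$ and $g(x)=x/4$. Then $\mu=\frac1{12}$, $c^*=\frac14$, and $U=XX'/16$. Take the $1$-Lipschitz loss
$$
\ell(z,+1)=\min\{1,|z-1|\},\qquad \ell(z,-1)=\min\{1,|z+3|\}.
$$
The minimum of $S(z,u)$ over $z\ge0$ is $\frac{1-u}2$, and over $z\le0$ it is $\frac{1+u}2$. So the loss is calibrated, $\psi(u)=u$ is admissible, and $H(U)=\frac{15}{32}$.

For any $f$, put $a=f(1)$, $b=f(-1)$, and $\Delta(f)=R^\ell_{\rm pair}(f)-\underline R^\ell$.

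* If $ab\ge-2$, the conditional risk is at least $\frac{17}{32}$ on $\{X\ne X'\}$. This event has probability $\frac49$, so $\Delta(f)\ge\frac1{36}$. Equality holds for $f\equiv1$.
* If $ab<-2$, then $a^2>2$ or $b^2>2$. The conditional risk then equals $1$ on an event of probability at least $\frac19$, so $\Delta(f)\ge\frac{17}{288}>\frac1{36}$.

Thus $f\equiv1$ minimizes $R^\ell_{\rm pair}$ over all $f$. Yet by (4), its classifier has ${\rm Er}_{\rm pair}=\frac1{36}$ and ${\rm Er}_{\rm clus}=\frac1{12}$. For $\mathcal F=\{1\}$, the bound based on $\inf_fR^\ell_{\rm pair}(f)$ tends to zero as $m_1\to\infty$, while the excess pointwise error stays at least $\frac1{12}$.

This loss is neither convex nor a margin loss, and we do not settle whether the original benchmark can be kept for the logistic loss. Theorems 1 and 2 involve no surrogate loss and are unaffected.
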